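# Learning to Price with Long-Term Reference Effects under Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers judge a price against the prices they have seen before. When this reference is the average of all past prices, every decision affects the rest of the selling season, and even the best fixed price can have linear regret. Existing learning guarantees for this model require a linear base demand curve. We determine the minimax regret, up to logarithmic factors, for an arbitrary unknown nonincreasing curve. The benchmark is the best price sequence. If customers respond at all to prices below their reference, the rate is $T^{2/3}$, as it is without memory. If they respond only to prices above their reference, the rate is $T^{3/4}$. For curves of smoothness $\beta\in(1,2]$, the exponents become $(\beta+1)/(2\beta+1)$ and $(2\beta+1)/(3\beta+1)$. Our method, markdown by optimism under a scheduled tilt (MOST), credits each price with its effect on later revenue. Its analysis rests on an exact revenue identity. This identity reduces planning to a scalar differential equation and shows that the cost of planning with inaccurate estimates is quadratic in their error, with no smoothness or concavity assumption.

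## 1 Introduction

A seller who does not know the demand curve must balance learning it against earning revenue. This trade-off is well understood when demand depends only on the current price. Over $T$ rounds, the minimax regret is $\widetilde\Theta(T^{2/3})$ for arbitrary demand curves (Kleinberg and Leighton, 2003), and $\widetilde\Theta(T^{(\beta+1)/(2\beta+1)})$ under smoothness of order $\beta$ (Wang et al., 2021).

In many markets, however, past prices form a *reference price*. A discount raises sales today, but it also lowers what customers expect to pay later. Websites that display the average historical price of a product make this memory very long. With such a reference, a price posted in round $t$ has total weight about $\log(T/t)$ in later rounds, and moving the reference by a constant takes order $t$ rounds. The seller must therefore choose early prices with a view to discounts that will be offered much later.

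Most work on reference effects assumes short memory. Popescu and Wu (2007) study planning with a known demand model and exponential smoothing. On the learning side, den Boer and Keskin (2022) treat parametric demand, and Kazerouni and Van Roy (2017) learn over repeated selling seasons. These results do not cover a single season with a running average.

The closest work is that of Agrawal and Tang (2024), who study the running-average model used here. They show that fixed prices can be highly suboptimal and that markdowns, meaning nonincreasing price sequences, are nearly optimal. For *linear* base demand, they compute such a markdown and learn it with regret $\widetilde O(\sqrt T)$. This leaves open how to characterize and learn the optimal markdown for a *general* curve. To our knowledge, the minimax rate was not known for any nonparametric class.

We make three contributions. First, we **solve the planning problem for arbitrary demand**. Up to $O(\log T)$ revenue, it is optimal to maximize a fixed function of the price plus a linear term. The slope of this term, which we call the *tilt*, decreases along a schedule determined by one scalar equation.

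Second, we give **a reduction from learning to a one-step bandit problem**. Estimates with error $\varepsilon$ produce a schedule that loses only $O(T\varepsilon^2)$. A short warm-up therefore suffices for planning, and the finer features of demand can be learned during the markdown.

Third, we prove **matching upper and lower bounds**. Let $\eta_+$ and $\eta_-$ be the sensitivities to prices below and above the reference. Up to logarithmic factors, the minimax regret is as follows.

| Reference effect | Arbitrary curve | Smoothness $\beta\in(1,2]$ |
|---|---|---|
| $\eta_+=\eta_-=0$ (known) | $T^{2/3}$ | $T^{(\beta+1)/(2\beta+1)}$ |
| $\eta_+>0$ (Theorems 6 and 8) | $T^{2/3}$ | $T^{(\beta+1)/(2\beta+1)}$ |
| $\eta_+=0<\eta_-$ (Theorem 9) | $T^{3/4}$ | $T^{(2\beta+1)/(3\beta+1)}$ |

Section 2 sets up the model, and Section 3 derives the optimal markdown and the algorithm. Section 4 states the guarantees, and Section 5 discusses computation and limitations. All proofs appear in the appendices.

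## 2 Problem Formulation

### 2.1 Framework

The horizon $T\ge3$ and the initial reference $r_1\in[0,1]$ are known. In round $t$, the seller posts $p_t\in[0,1]$ and observes $y_t=D(p_t,r_t)+e_t$, where

$$
r_t=\frac{r_1+\sum_{s<t}p_s}{t},\qquad D(p,r)=H(p)+\psi(r-p),\qquad \psi(u)=\eta_+u^+-\eta_-(-u)^+ .
$$

Here $u^+=\max\{u,0\}$. The base demand $H$ and the sensitivities $\eta_\pm$ are unknown.

**Assumption 2.1** (*Demand and noise*). The function $H:[0,1]\to[0,1]$ is nonincreasing and left-continuous, and $\eta_\pm\in[0,1/4]$. Given the past and $p_t$, the noise $e_t$ is centered and $1$-subgaussian.

The numerical bounds only fix the unit of demand. The assumption covers $H(p)=\Pr(\text{valuation}\ge p)$ for every distribution of valuations. Define

$$
\mathrm{Rev}=\sum_{t=1}^Tp_tD(p_t,r_t),\qquad \mathrm{OPT}=\sup_{p_1,\dots,p_T}\mathrm{Rev},\qquad \mathrm{Reg}_T=\mathrm{OPT}-\mathbb E[\mathrm{Rev}].
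$$

Let $\mathcal H_1$ be the class of all curves in Assumption 2.1. For $\beta\in(1,2]$, let $\mathcal H_\beta$ contain the differentiable ones with $|H'|\le L$ and $|H'(p)-H'(q)|\le L|p-q|^{\beta-1}$.

We write $\ell=\log T$. Positive constants $c,C$ may depend on $\eta_\pm$, $\beta$ and $L$, but not on $T$, $H$ or the price grid.

### 2.2 Intuitive Policies and Working Model

Two simple policies suggest themselves. The first learns the best fixed price, which forgoes the gain from building a high reference and then discounting. The second estimates demand to accuracy $\varepsilon$ and commits to the estimated optimal sequence. Its usual analysis charges $\varepsilon^{-3}$ for exploration and $T\varepsilon$ for estimation, which gives $T^{3/4}$.

To do better, we use a continuous-time working model. Suppose that $\eta:=\eta_+>0$. Let $\mathcal P\subseteq[0,1]$ be a compact price set containing $1/2$ and $1$. A *path* is a measurable map $p:(0,1]\to\mathcal P$. Set

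$$
r(\tau)=\frac1\tau\int_0^\tau p(s)\,ds,\qquad F(p)=pH(p)-\eta p^2,\qquad J(p)=\int_0^1\big[F(p(\tau))+\eta\,p(\tau)r(\tau)\big]\,d\tau .
$$

A price sequence is identified with the path $p(\tau)=p_{\lceil\tau T\rceil}$. The working model treats gains and losses symmetrically, and Lemma 1 in Appendix B relates $TJ$ to the true revenue. The working model requires only that $H:\mathcal P\to[0,1]$ be upper semicontinuous. It therefore applies both to the true curve and to any estimate on a finite grid.

## 3 The Proposed Method: MOST

For a tilt $x\in\mathbb R$, define the best tilted revenue and the gap of a price by

$$
G(x)=\max_{p\in\mathcal P}\{F(p)+xp\},\qquad \Delta(x,p)=G(x)-F(p)-xp .
$$

Let $p^*(x)$ be the largest maximizer. The function $G$ is convex, nondecreasing and $1$-Lipschitz. Comparing each of two prices with the other gives

$$
\Delta(x,p)+\Delta(x',p')\ge(x-x')(p'-p),\tag{1}
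$$

so $p^*$ is nondecreasing. Next define

$$
Z(x)=\sup_{u}\int_0^\infty e^{-s}\Big[G\Big(x+\eta\int_0^su\Big)-\frac\eta2u(s)^2\Big]ds,\qquad U(x)=Z(x)-\frac{x^2}{2\eta},\tag{2}
$$

where the supremum is over measurable $u:[0,\infty)\to[0,1]$. Integrals without limits below are over $\tau\in(0,1]$.

**Proposition 1** (*Revenue identity*). *The function $Z$ is convex and continuously differentiable. Its derivative $R=Z'$ takes values in $[0,1]$ and satisfies*

$$
Z=G+\frac\eta2R^2.\tag{3}
$$

*Let $x\in\mathbb R$, let $\rho$ be bounded and measurable, and put $\lambda(\tau)=x+\eta\int_\tau^1\rho(s)\,ds/s$. Then every path satisfies*

$$
J(p)=U(x)-\int\Delta(\lambda,p)-\frac\eta2\int\big(R(\lambda)-\rho\big)^2+\frac\eta2\int(r-\rho)^2+\frac{(\eta r(1)-x)^2}{2\eta}.\tag{4}
$$

One can read $\rho$ as a forecast of the reference price. The actual reference enters (4) only through the last two terms, which are nonnegative. Once a schedule $\lambda$ is fixed, the seller can therefore concentrate on the gaps $\Delta(\lambda,p)$, which have no memory.

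One step of the proof exchanges the order of summation to credit an action with its effect on later outcomes. Xiang et al. (2025, Proposition 1) use this step for rewards that are additive in a weighted average of past actions. Here the reward contains the product of the action and the average, which leads to the square terms.

**Proposition 2** (*Optimal markdown*). *Let $x^*$ maximize $U$, and let $V=U(x^*)$.*

*(i) We have $x^*=\eta R(x^*)$, $V=G(x^*)$ and $R(x^*)\ge p^*(x^*)\ge\eta/15$.*

*(ii) We have $V=\max_pJ(p)$. The maximum is attained by the path $p^*(\lambda^*(\tau))$, where*

$$
\int_{x^*}^{\lambda^*(\tau)}\frac{dx}{R(x)}=\eta\log\frac1\tau.\tag{5}
$$

*(iii) For $\mathcal P=[0,1]$ and any $\eta_-$, we have $|\mathrm{OPT}-TV|\le C\ell$. The markdown $p_t=p^*(\lambda^*(t/T))$ earns at least $\mathrm{OPT}-C\ell$.*

MOST estimates this schedule once and then chooses prices optimistically. It uses the grid $\mathcal P_K=\{0,1/K,\dots,1\}$, with $K$ even. We write $V_K$ for the value of the true working model on this grid.

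**Warm-up.** Post the prices $1,0,0,1,1$ in five blocks of $m$ rounds. Consecutive forced actions are needed to move a long average; Xiang et al. (2025) use them for the same purpose. With $\bar y^{(j)}$ and $\bar r^{(j)}$ denoting averages over block $j$, set

$$
\widehat\eta_+=\frac{\bar y^{(2)}-\bar y^{(3)}}{\bar r^{(2)}-\bar r^{(3)}},\qquad \widehat\eta_-=\frac{\bar y^{(5)}-\bar y^{(4)}}{\bar r^{(5)}-\bar r^{(4)}}.
$$

Clip these to $[1/T,1/4]$ and $[0,1/4]$, respectively, and let $\widehat\psi$ be the corresponding response function. Then post each $p\in\mathcal P_K$ for $m$ rounds. Let $\widehat H(p)$ be the average of $y_t-\widehat\psi(r_t-p)$ over that block, clipped to $[0,1]$. The warm-up lasts $n=(K+6)m$ rounds.

**Bonus.** Let $\widehat\lambda$ be the schedule (5) for the working model $(\mathcal P_K,\widehat H,\widehat\eta_+)$. Put

$$
\lambda_t=\widehat\lambda(t/T),\qquad \zeta_t(p)=\lambda_tp-\widehat\eta_+p^2-p\,\widehat\psi(r_t-p).\tag{6}
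$$

For $p\le r_t$, the bonus equals $(\lambda_t-\widehat\eta_+r_t)p$. It estimates the contribution of the current price to later revenue.

**Optimism.** Let $z(p,r)=((r-p)^+,-(p-r)^+)^\top$. Let $N_t(p)$ count the rounds $s<t$ with $p_s=p$, and let $\bar y_t(p)$ and $\bar z_t(p)$ be the averages of $y_s$ and $z(p,r_s)$ over them. For $t>n$, define $v_t(p)=z(p,r_t)-\bar z_t(p)$, $v_t=v_t(p_t)$, and

$$
A_t=I+\sum_{n<s<t}v_sv_s^\top,\qquad \widetilde\theta_t=A_t^{-1}\sum_{n<s<t}v_s\big(y_s-\bar y_s(p_s)\big),
$$

$$
w_t(p)=\sqrt{\frac{6\ell}{N_t(p)}}+6\sqrt K\,\ell\,\|v_t(p)\|_{A_t^{-1}},\qquad D_t^{\rm up}(p)=\bar y_t(p)+\widetilde\theta_t^\top v_t(p)+w_t(p).\tag{7}
$$

> **Algorithm 1: MOST**
>
> **Input:** horizon $T$ and an even integer $K\le T$.
>
> (1) Run the warm-up with $m=\lceil\sqrt{T/K}\rceil$, stopping if the horizon is reached.
>
> (2) Compute the schedule $\widehat\lambda$.
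>
> (3) For $t=n+1,\dots,T$, post a maximizer of $p\,D_t^{\rm up}(p)+\zeta_t(p)$ over $\mathcal P_K$.

## 4 Theory

We first bound the warm-up error, then its effect on revenue, and finally the regret.

### 4.1 Accuracy of the Warm-up Estimates

Call the estimates *$\varepsilon$-accurate* if $|\widehat\eta_\pm-\eta_\pm|\le\varepsilon$ and $\max_{\mathcal P_K}|\widehat H-H|\le\varepsilon$.

**Theorem 3** (*Tail bound for the warm-up*). *If $n\le T$, then with probability at least $1-2/T^2$ the estimates are $\varepsilon$-accurate for $\varepsilon=21\sqrt{6\ell/m}$. This also holds when $\eta_+=0$.*

### 4.2 Stability of the Schedule

In this subsection, $\Delta$ refers to the true working model on $\mathcal P_K$.

**Theorem 4** (*Quadratic cost of planning error*). *Suppose the estimates are $\varepsilon$-accurate with $\varepsilon\le\eta/2$. Then every path in $\mathcal P_K$ satisfies*

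$$
J(p)\ge V_K-C\varepsilon^2-\int\Delta(\widehat\lambda,p).
$$

*Moreover, with $c_0=\eta^2/60$,*

$$
c_0\log(\tau/s)\le\widehat\lambda(s)-\widehat\lambda(\tau)\le\log(\tau/s)\qquad\text{for }0<s\le\tau\le1.\tag{8}
$$

The best price at a given tilt can jump when $H$ changes slightly. The theorem shows that the schedule remains reliable despite such jumps. This is why MOST commits to the tilts and continues to learn the prices.

**Theorem 5** (*Reduction to one-step optimization*). *Under the conditions of Theorem 4, take any sequence in $\mathcal P_K$ and any $n\le T$. Suppose that for each $t>n$, the price $p_t$ maximizes $pD(p,r_t)+\zeta_t(p)$ over $\mathcal P_K$ up to an error $\delta_t\ge0$. Then*

$$
TV_K-\mathrm{Rev}\le C\ell\Big(1+n\ell+T\varepsilon^2+\sum_{t>n}\delta_t\Big).
$$

The statement is deterministic, and its proof uses the lower bound in (8) twice. Because the tilt keeps moving, errors in the bonus have only a quadratic total cost. For the same reason, a sequence with small gaps is almost a markdown, so the asymmetry between gains and losses costs little.

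### 4.3 Regret Analysis

#### 4.3.1 With Gain Effects

**Theorem 6** (*Regret bound*). *Let $\eta_+>0$, $\beta\in[1,2]$ and $H\in\mathcal H_\beta$. Then MOST satisfies*

$$
\mathrm{Reg}_T\le C\sqrt{KT}\,\ell^{5/2}+CTK^{-\beta}.
$$

*For $K\asymp T^{1/(2\beta+1)}$, this is $O(T^{(\beta+1)/(2\beta+1)}\ell^{5/2})$. In particular, the regret is $O(T^{2/3}\ell^{5/2})$ for an arbitrary demand curve.*

The reduction also extends the $\widetilde O(\sqrt T)$ guarantee for linear demand to every finite-dimensional linear family.

**Corollary 7** (*Finite-dimensional demand*). *Let $\eta_+>0$, and suppose $H\in\mathcal H_1$ lies in a known $d$-dimensional linear space. A variant of MOST has regret $O(\sqrt T\,\ell^2)$, with a constant that also depends on $d$.*

Lower bounds for memoryless pricing do not apply when $\eta_+$ is fixed and positive. They hide one good price in a flat revenue curve, and a moving tilt removes this flatness. We hide a good price at every stage of the markdown.

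**Theorem 8** (*Lower bound*). *Fix $\eta_+>0$, any $\eta_-$, and $\beta\in[1,2]$. If $\beta>1$, let $L$ exceed a suitable absolute constant. For all large $T$, every policy satisfies*

$$
\sup_{H\in\mathcal H_\beta}\mathrm{Reg}_T\ge cT^{(\beta+1)/(2\beta+1)}.
$$

*This holds even when $\eta_\pm$ are known and the observations are Bernoulli.*

#### 4.3.2 Without Gain Effects

**Theorem 9** (*Regret without gain effects*). *Fix $\eta_+=0<\eta_-$, and let $\beta$ and $L$ be as in Theorem 8. For all large $T$, the minimax regret over $\mathcal H_\beta$ lies between*

$$
cT^{(2\beta+1)/(3\beta+1)}\qquad\text{and}\qquad CT^{(2\beta+1)/(3\beta+1)}\ell .
$$

*The lower bound holds with known sensitivities and Bernoulli observations.*

In this regime a fixed price is nearly optimal, yet learning is harder. Testing low prices depresses the reference, and returning to a high price then costs a constant per test. The exponent $3/4$ also arises for unimodal bandits whose actions are required to be monotone (Chen, 2021). Here prices are unrestricted.

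## 5 Discussions

### 5.1 Computing the Schedule

On a finite grid, $G$ is piecewise linear. On its last piece the slope is $1$, and there $R=1$. On a piece with slope $p$ where $R>p$, differentiating (3) gives $\eta RR'=R-p$. Together with (5), this yields

$$
x=\eta\big(R+p\log(R-p)\big)+\text{constant},\qquad \tau\,(R-p)=\text{constant}.
$$

The schedule can thus be found by passing through the pieces from right to left and solving one monotone scalar equation on each. The pass ends when $x=\eta R(x)$, which corresponds to $\tau=1$.

### 5.2 Conclusions and Future Work

We have determined the minimax exponent for pricing with a running-average reference and arbitrary base demand, for every fixed pair of sensitivities. The results assume a known horizon and a piecewise-linear reference response, and the bounds differ by logarithmic factors. The constant in Theorem 6 grows polynomially in $1/\eta_+$, and we have not identified the exact transition to Theorem 9 as $\eta_+\to0$. The optimal exponents for $\beta>2$ also remain open.

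## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011), 'Improved algorithms for linear stochastic bandits', *Advances in Neural Information Processing Systems*.

Agrawal, S. and Tang, W. (2024), 'Dynamic pricing and learning with long-term reference effects', arXiv:2402.12562.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. E. (2002), 'The nonstochastic multiarmed bandit problem', *SIAM Journal on Computing*.

Chen, N. (2021), 'Multi-armed bandit requiring monotone arm sequences', *Advances in Neural Information Processing Systems*.

den Boer, A. V. and Keskin, N. B. (2022), 'Dynamic pricing with demand learning and reference effects', *Management Science*.

Kazerouni, A. and Van Roy, B. (2017), 'Learning to price with reference effects', arXiv:1708.09020.

Kleinberg, R. and Leighton, T. (2003), 'The value of knowing a demand curve: bounds on regret for online posted-price auctions', *Symposium on Foundations of Computer Science*.

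Popescu, I. and Wu, Y. (2007), 'Dynamic pricing strategies with reference effects', *Operations Research*.

Wang, Y., Chen, B. and Simchi-Levi, D. (2021), 'Multimodal dynamic pricing', *Management Science*.

Xiang, L., Wang, J. and Cai, H. (2025), 'Foresighted online policy optimization with interference', arXiv:2510.15273.

## Appendix A: Proof of Main Results

### A.1 Proposition 1 (Revenue identity)

*Proof.* For each $u$, the integral in (2) is convex, nondecreasing and $1$-Lipschitz in $x$. Hence so is $Z$. Let $R(x)\in[0,1]$ be its right derivative.

We obtain (3) by the standard dynamic programming argument. Splitting the integral at $s=h$ gives

$$
Z(x)=\sup_u\Big\{\int_0^he^{-s}\Big[G\Big(x+\eta\int_0^su\Big)-\frac\eta2u^2\Big]ds+e^{-h}Z\Big(x+\eta\int_0^hu\Big)\Big\}.
$$

As $h\downarrow0$, uniformly in $u$, the expression in braces equals

$$
Z(x)+h\big(G(x)-Z(x)\big)+\eta\int_0^h\Big(R(x)u-\frac{u^2}2\Big)ds+o(h).
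$$

The last integral has supremum $hR(x)^2/2$. Dividing by $h$ proves (3). Thus $R=\sqrt{2(Z-G)/\eta}$ is continuous, and $Z$ is continuously differentiable.

We now use three identities. First, $(\tau r^2)'=2pr-r^2$ almost everywhere, so

$$
\int pr=\frac12\int r^2+\frac12r(1)^2 .
$$

Second, Fubini's theorem gives

$$
\int\lambda p=x\,r(1)+\eta\int\rho r .
$$

Third, $\tau\lambda'=-\eta\rho$ and (3) imply $(\tau Z(\lambda))'=G(\lambda)+\frac\eta2R(\lambda)^2-\eta\rho R(\lambda)$ almost everywhere. Since $\lambda$ grows at most logarithmically, $\tau Z(\lambda(\tau))\to0$ as $\tau\downarrow0$. Therefore

$$
\int G(\lambda)=Z(x)-\frac\eta2\int\big(R(\lambda)^2-2\rho R(\lambda)\big).
$$

Substitute these identities into $J(p)=\int G(\lambda)-\int\Delta(\lambda,p)-\int\lambda p+\eta\int pr$. Completing the squares gives (4). ∎

### A.2 Proposition 2 (Optimal markdown)

*Proof.* Since $Z$ is Lipschitz, $U$ attains its maximum. Taking $\rho=r$ and $x=\eta r(1)$ in (4) shows that every path satisfies

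$$
J(p)\le V-\int\Delta(\lambda^p,p),\qquad\text{where }\lambda^p(\tau)=\eta r(1)+\eta\int_\tau^1\frac{r(s)}s\,ds.\tag{A.1}
$$

(i) The condition $U'(x^*)=0$ gives $x^*=\eta R(x^*)\in[0,1/4]$. Equation (3) then gives $V=G(x^*)$.

Consider the path equal to $1$ on $(0,1/2]$ and to $1/2$ afterwards. On the second half, $r-p=1/(4\tau)$. Since $H\ge0$, inequality (A.1) yields $V\ge\eta(\log2)/8\ge\eta/12$. On the other hand, $G(x^*)\le p^*(x^*)(1+x^*)\le\frac54p^*(x^*)$. Hence $p^*(x^*)\ge\eta/15$.

Finally, $Z-G=\eta R^2/2$ is nondecreasing, so $R$ is at least the right derivative of $G$. As $p^*(x^*)$ is a subgradient of $G$ at $x^*$, we obtain $R(x^*)\ge p^*(x^*)$.

(ii) We have $\eta/15\le R\le1$ on $[x^*,\infty)$. Thus (5) defines $\lambda^*$, and $\tau(\lambda^*)'=-\eta R(\lambda^*)$. Taking $\rho=R(\lambda^*)$ and $x=x^*$ in (4) gives, for every path,

$$
J(p)\ge V-\int\Delta(\lambda^*,p).\tag{A.2}
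$$

The integral vanishes for $p=p^*(\lambda^*)$. Together with (A.1), this proves the claim.

(iii) Lemma 1(b) gives $\mathrm{OPT}\le TV+C\ell$. The stated sequence has zero gap at every time $t/T$. By (A.2) and Lemma 1(c), it satisfies $TJ\ge TV-C\ell$. It is nonincreasing, so $(p_t-r_t)^+\le1/t$. Lemma 1(a) now gives $\mathrm{Rev}\ge TV-C\ell$. ∎

### A.3 Theorem 3 (Tail bound for the warm-up)

*Proof.* Put $a=\sqrt{6\ell/m}$. The average noise in a block exceeds $a$ in absolute value with probability at most $2T^{-3}$. There are at most $T$ blocks. Suppose that this happens in none of them.

In blocks 2 and 3, the mean demand is $H(0)+\eta_+r_t$, with $r_t=(r_1+m)/t$. Pairing rounds $t$ and $t+m$ gives

$$
\bar r^{(2)}-\bar r^{(3)}\ge\frac{m^2}{2m\cdot3m}=\frac16 .
$$

In blocks 4 and 5, the mean demand is $H(1)-\eta_-(1-r_t)$, with $1-r_t=(1-r_1+2m)/t$. In the same way,

$$
\bar r^{(5)}-\bar r^{(4)}\ge\frac{2m^2}{4m\cdot5m}=\frac1{10}.
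$$

Both sensitivities therefore have error at most $20a$. Clipping preserves this bound because $1/T\le a$. It follows that $|\widehat\psi-\psi|\le20a$ on $[-1,1]$, and so $|\widehat H-H|\le21a$ on the grid. ∎

### A.4 Theorem 4 (Quadratic cost of planning error)

*Proof.* All objects are defined on $\mathcal P_K$, so $V=V_K$. Hats denote their estimated versions. In particular, $\widehat\eta=\widehat\eta_+\ge\eta/2$ and $\widehat x=\widehat\lambda(1)$.

Proposition 2(i), applied to the estimated model, gives $\widehat R(\widehat\lambda)\ge\eta/30$. Since $-\tau\widehat\lambda'=\widehat\eta\widehat R(\widehat\lambda)$, this proves (8).

Apply (4) in the true model with $x=\widehat x$ and $\rho=\widehat\eta\widehat R(\widehat\lambda)/\eta$. The resulting schedule is $\widehat\lambda$. After dropping the two nonnegative terms, it suffices to prove $|R(\widehat\lambda)-\rho|\le C\varepsilon$ and $U(\widehat x)\ge V-C\varepsilon^2$.

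**Step 1: The forecast.** We have $\|\widehat G-G\|_\infty\le2\varepsilon$. Comparing the integrals in (2) for the same $u$ gives

$$
\|\widehat Z-Z\|_\infty\le2\varepsilon+\varepsilon\int_0^\infty e^{-s}\Big(s+\frac12\Big)ds=\frac72\varepsilon .
$$

By (3), $|\widehat\eta\widehat R^2-\eta R^2|\le11\varepsilon$, and hence $\eta|\widehat R^2-R^2|\le12\varepsilon$. Along $\widehat\lambda$ we have $\widehat R+R\ge\eta/30$. Therefore

$$
|R(\widehat\lambda)-\rho|\le\frac{360\varepsilon}{\eta^2}+\frac\varepsilon\eta .
$$

**Step 2: The terminal tilt.** Since $J(p)=\int pH(p)+\eta\int p(r-p)$, Proposition 2(ii) gives $|\widehat V-V|\le2\varepsilon$. If $\widehat x\ge x^*$, Proposition 2(i) and the subgradient inequality yield

$$
\frac\eta{15}(\widehat x-x^*)\le G(\widehat x)-G(x^*)\le\widehat V+2\varepsilon-V\le4\varepsilon .
$$

If $\widehat x<x^*$, the same argument applies with the two models interchanged. In both cases $|\widehat x-x^*|\le120\varepsilon/\eta$. Convexity of $Z$ and $Z'(x^*)=x^*/\eta$ now give

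$$
U(\widehat x)\ge V-\frac{(\widehat x-x^*)^2}{2\eta}\ge V-C\varepsilon^2 .\qquad∎
$$

### A.5 Theorem 5 (Reduction to one-step optimization)

*Proof.* Write $\Delta_t=\Delta(\lambda_t,p_t)$ for every $t\le T$. Theorem 4 and Lemma 1(a),(c) give

$$
TV_K-\mathrm{Rev}\le C\ell+CT\varepsilon^2+\sum_t\Delta_t+\frac14\sum_t(p_t-r_t)^+.\tag{A.3}
$$

**Step 1: Prices above the reference.** For $s<t$, inequality (8) gives $\lambda_s-\lambda_t\ge c_0(t-s)/t$. By (1),

$$
p_t-p_s\le\frac{t(\Delta_s+\Delta_t)}{c_0(t-s)} .
$$

Since $t(p_t-r_t)=p_t-r_1+\sum_{s<t}(p_t-p_s)$, we obtain

$$
\sum_t(p_t-r_t)^+\le\sum_t\frac1t+\frac1{c_0}\sum_{s<t}\frac{\Delta_s+\Delta_t}{t-s}\le(1+\ell)\Big(1+\frac2{c_0}\sum_t\Delta_t\Big).\tag{A.4}
$$

**Step 2: One gap.** We have $0\le\lambda_t\le(1+\ell)/4$, and the values of $F$ lie in $[-1/4,1]$. Hence $\Delta_t\le2\ell$, which we use for $t\le n$.

For $t>n$, definition (6) gives

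$$
pD(p,r_t)+\zeta_t(p)=F(p)+\lambda_tp+\Big[(\eta-\widehat\eta_+)p^2+p\,(\psi-\widehat\psi)(r_t-p)\Big].
$$

The bracket is $4\varepsilon$-Lipschitz in $p$. With $q=p^*(\lambda_t)$ and $h=8\varepsilon$, it follows that

$$
\Delta_t\le\delta_t+\frac h2|p_t-q| .
$$

Let $\Gamma(x)=G(x+h)+G(x-h)-2G(x)$. Choose $\sigma\in\{-1,1\}$ with $\sigma(p_t-q)=|p_t-q|$. Using the price $p_t$ at tilt $\lambda_t+\sigma h$ and the price $q$ at tilt $\lambda_t-\sigma h$ gives

$$
\Gamma(\lambda_t)\ge h|p_t-q|-\Delta_t .
$$

The last two displays imply $\Delta_t\le2\delta_t+\Gamma(\lambda_t)$.

**Step 3: Summing the gaps.** Let $\mu$ be the second derivative of the convex function $G$, viewed as a measure. Its total mass is at most $1$, and

$$
\Gamma(x)=\int_{\mathbb R}(h-|x-u|)^+\,\mu(du).
$$

Consecutive tilts differ by at least $c_0/T$. Hence at most $2hT/c_0+1$ of them lie within $h$ of any given $u$. This gives $\sum_t\Gamma(\lambda_t)\le h(2hT/c_0+1)$, and thus

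$$
\sum_t\Delta_t\le2n\ell+2\sum_{t>n}\delta_t+C(T\varepsilon^2+1).
$$

Combining this with (A.3) and (A.4) proves the theorem. ∎

### A.6 Theorem 6 (Regret bound)

*Proof.* Let $\varepsilon=21\sqrt{6\ell/m}$. Then $n\le C\sqrt{KT}$ and $T\varepsilon^2\le C\sqrt{KT}\,\ell$. Regret never exceeds $3T/2$. The claim is therefore immediate if $n>T$ or $\varepsilon>\eta/2$, and we assume that neither holds.

**Step 1: Discretization.** Consider the working model on $[0,1]$. For $x\ge0$, let $q(x)$ be $p^*(x)$ rounded down to the grid. Monotonicity of $H$ gives

$$
\Delta(x,q(x))\le(1+x)/K .
$$

If $\beta>1$, then $F'$ is $(\beta-1)$-Hölder with constant $3L+1$. Either $p^*(x)\in\{0,1\}$, which lies on the grid, or $F'(p^*(x))+x=0$. In both cases,

$$
\Delta(x,q(x))\le(3L+1)K^{-\beta}.
$$

Apply (A.2) to the path $q(\lambda^*)$, noting that $\int\lambda^*\le2\eta$. This gives $V_K\ge V-CK^{-\beta}$. By Proposition 2(iii),

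$$
\mathrm{OPT}\le TV_K+CTK^{-\beta}+C\ell.\tag{A.5}
$$

**Step 2: Confidence bounds.** Let $\theta=(\eta_+,\eta_-)^\top$, and let $\bar e_t(p)$ be the average noise over earlier uses of $p$. The noise summed over at most the first $N$ uses of a price is $\sqrt N$-subgaussian. A union bound over prices and $N\le T$ shows that, with probability at least $1-4/T$,

$$
|\bar e_t(p)|\le\sqrt{6\ell/N_t(p)}\qquad\text{for all }p\in\mathcal P_K,\ t>n.
$$

We work on this event and on the events of Theorem 3 and Lemma 2. Then

$$
\sum_{s>n}\bar e_s(p_s)^2\le6\ell(K+1)(1+\ell)\le18K\ell^2 .
$$

The base demand cancels in the regression, since $y_s-\bar y_s(p_s)=\theta^\top v_s+e_s-\bar e_s(p_s)$. Hence

$$
\widetilde\theta_t-\theta=A_t^{-1}\Big(-\theta+\sum_{n<s<t}v_se_s-\sum_{n<s<t}v_s\bar e_s(p_s)\Big).
$$

For any scalars $a_s$, we have $\|\sum_sv_sa_s\|_{A_t^{-1}}^2\le\sum_sa_s^2$, because $A_t\succeq\sum_sv_sv_s^\top$. Lemma 2 with $k=2$ therefore gives

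$$
\|\widetilde\theta_t-\theta\|_{A_t}\le\|\theta\|_2+2\sqrt\ell+\sqrt{18K}\,\ell\le6\sqrt K\,\ell .
$$

Since $D(p,r_t)=\bar y_t(p)-\bar e_t(p)+\theta^\top v_t(p)$, we conclude that

$$
0\le D_t^{\rm up}(p)-D(p,r_t)\le2w_t(p).
$$

**Step 3: Conclusion.** Theorem 5 applies with $\delta_t=2w_t(p_t)$. By the Cauchy–Schwarz inequality and Lemma 2,

$$
\sum_{t>n}w_t(p_t)\le2\sqrt{6\ell(K+1)T}+6\sqrt K\,\ell\,\sqrt{6T\log(T+1)}\le C\sqrt{KT}\,\ell^{3/2}.
$$

Thus $TV_K-\mathrm{Rev}\le C\sqrt{KT}\,\ell^{5/2}$ outside an event of probability $O(1/T)$. That event contributes $O(1)$ to the regret. Adding (A.5) completes the proof. ∎

### A.7 Corollary 7 (Finite-dimensional demand)

*Proof.* Take the even $K\in\{T,T+1\}$ and restrict the linear space to $\mathcal P_K$, reducing $d$ if necessary. Choose grid prices $q_1,\dots,q_d$ that maximize the absolute determinant of a basis evaluated at these prices. By Cramer's rule,

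$$
H(p)=\sum_{i=1}^da_i(p)H(q_i)\qquad\text{on }\mathcal P_K,
$$

with known coefficients satisfying $|a_i(p)|\le1$.

Run the warm-up with $m=\lceil\sqrt T\rceil$, sampling only $q_1,\dots,q_d$ after the first five blocks. Extend $\widehat H$ by the displayed formula and clip it to $[0,1]$. The proof of Theorem 3 gives $\varepsilon^2\le C\ell/\sqrt T$, with $n\le C\sqrt T$.

Demand is linear in the features $\phi_t(p)=(a(p),z(p,r_t))\in[-1,1]^{d+2}$, with a parameter of norm at most $\sqrt{d+1}$. Run ridge regression on these features, with regularized Gram matrix $A_t$. By Lemma 2, with probability at least $1-1/T$ its prediction error is always at most

$$
\big(\sqrt{d+1}+\sqrt{(d+4)\ell}\big)\,\|\phi_t(p)\|_{A_t^{-1}} .
$$

Use the resulting upper confidence bound in place of (7). Lemma 2 gives $\sum_t\delta_t\le C\sqrt T\,\ell$. For large $T$, the claim follows from Theorem 5 and (A.5) with $\beta=1$. Bounded $T$ is absorbed into the constant. ∎

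### A.8 Theorem 8 (Lower bound)

Both lower bounds use a fixed smooth function $b:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$, with $b(0)=1$. A *bump of height $h$* on a cell with center $p_0$ and width $w$ is the function $h\,b((p-p_0)/w)$. A sum of such bumps on disjoint cells has derivative at most $\|b'\|_\infty h/w$ in absolute value. For $\beta\in(1,2]$, that derivative has $(\beta-1)$-Hölder constant at most an absolute multiple of $h/w^\beta$.

All curves below take values in $[1/3,2/3]$, so $D\in[1/12,11/12]$. We draw $y_t$ from $\mathrm{Bernoulli}(D(p_t,r_t))$. Two such laws whose means differ by at most $h$ have KL divergence at most $14h^2$. We use the change-of-measure argument of Auer et al. (2002).

*Proof.* **Step 1: Construction.** Let $H_0(p)=(2-p)/3$ and $\kappa=1/3+\eta$. For $x\in[\eta,2\eta]$,

$$
F_0(p)+xp=G_0(x)-\kappa\big(p-q(x)\big)^2,\qquad q(x)=\frac{2/3+x}{2\kappa}.
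$$

The range of $q$ is an interval $I\subset[3/4,1]$ of length $\eta/(2\kappa)$. Divide $I$ into $k$ windows of length $u=|I|/k$, and divide each window into $M$ cells of width $w=u/M$.

Independently in each window, choose one *active* cell uniformly at random. Obtain $H$ by adding to $H_0$ a bump of height $h=4u^2$ on every active cell. Set

$$
a=36\cdot192,\qquad M_0=384a,\qquad c_1=\frac1{12\|b'\|_\infty},\qquad M=\max\{M_0,\lfloor c_1u^{1-2/\beta}\rfloor\}.
$$

For small $u$, we have $\|b'\|_\infty h/w\le1/3$ and $h/w^\beta\le4M_0^2$. Hence $H$ is nonincreasing and belongs to $\mathcal H_\beta$. The same holds if any bump is omitted.

Since $M\ge c_1u^{1-2/\beta}/2$, we have $h^2T/(kM)\le CTu^{4+2/\beta}$. Take $k=\lceil C_1T^{\beta/(4\beta+2)}\rceil$, with $C_1$ large enough that

$$
36\sqrt{\frac{14a\,h^2T}{kM}}\le\frac1{192}.\tag{A.6}
$$

Then $h\asymp T^{-\beta/(2\beta+1)}$, and $k\le T$ for large $T$.

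**Step 2: A bound for every price sequence.** Let $Y_j$ count the prices posted in the active cell of window $j$. We claim that

$$
\mathrm{OPT}-\mathrm{Rev}\ge\frac h2\Big(\frac T{32}-\sum_{j=1}^k\min\Big\{Y_j,\frac{36T}k\Big\}\Big)-C\ell.\tag{A.7}
$$

Let $p$ be the path obtained by sorting the prices in nonincreasing order. Lemma 1(b) and Proposition 2(iii) give $\mathrm{OPT}-\mathrm{Rev}\ge T(V-J(p))-C\ell$.

If $r(1)<1/4$, then $J(p)\le\frac{11}{12}r(1)<1/4$. The constant price $1$ shows that $V\ge1/3$, and (A.7) follows.

Suppose now that $r(1)\ge1/4$. Since the path is sorted, $r\ge1/4$ everywhere. The schedule $\lambda^p$ of (A.1) thus satisfies

$$
\frac\eta4\le\lambda^p(1)\le\eta,\qquad \frac\eta{4\tau}\le-(\lambda^p)'(\tau)\le\frac\eta\tau .
$$

It equals $\eta$ at a time $\tau_1\ge e^{-3}$, and it equals $2\eta$ at a time $\tau_2\le\tau_1/e$. Hence $\tau_1-\tau_2\ge1/32$.

For $x\in[\eta,2\eta]$, the center of some active cell lies within $u$ of $q(x)$. Therefore $G(x)\ge G_0(x)+3h/4-\kappa u^2\ge G_0(x)+h/2$. It follows that

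$$
\Delta(x,p')\ge\frac h2+\kappa\big(p'-q(x)\big)^2-h\,\mathbb I\{p'\text{ is in an active cell}\}.
$$

Thus a gap below $h/2$ requires a price that lies in an active cell and is within $4u$ of $q(x)$.

On $[\tau_2,\tau_1]$, the point $q(\lambda^p(\tau))$ moves monotonically at speed at least $|I|/4$. It is within $4u$ of a given window for a time at most $36u/|I|=36/k$. So the times in $[\tau_2,\tau_1]$ with gap below $h/2$ have measure at most $\sum_j\min\{Y_j/T,36/k\}$. Inequality (A.1) now gives (A.7).

**Step 3: Change of measure.** Let $B=\lceil aT/k\rceil\le2aT/k$. At most $k/a$ windows are visited more than $B$ times. Together they contribute at most $T/192$ to the sum in (A.7). For each other window, it suffices to count its first $B$ visits.

Fix a window and the active cells of all other windows. Let $\mathbb P_i$ be the law when cell $i$ of this window is active, and let $\mathbb P_0$ be the law when it has no bump. Let $X_i$ count the uses of cell $i$ among the first $B$ visits, so that $\sum_iX_i\le B$.

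Stop the history at the $B$-th visit or at round $T$, whichever comes first. For this history, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le14h^2\,\mathbb E_0X_i$. By Pinsker's and Jensen's inequalities,

$$
\frac1M\sum_{i=1}^M\mathbb E_i\min\Big\{X_i,\frac{36T}k\Big\}\le\frac BM+\frac{36T}k\sqrt{\frac{7h^2B}M}\le\frac{2T}{192k}.
$$

The last step uses $M\ge M_0$ and (A.6). Averaged over $H$, the expected sum in (A.7) is therefore at most $T/64$. Some $H$ has regret at least $hT/128-C\ell$, which proves the theorem. ∎

### A.9 Theorem 9 (Regret without gain effects)

*Proof.* Let $f^*=\max_ppH(p)$. Since $\eta_+=0$, each *shortfall* $f^*-p_tD(p_t,r_t)$ is nonnegative. A fixed optimal price has $(p_t-r_t)^+\le1/t$. Hence $Tf^*-C\ell\le\mathrm{OPT}\le Tf^*$.

**Upper bound.** Run the warm-up with $K\asymp T^{1/(3\beta+1)}$ and $m=\lceil K^{2\beta}\rceil$. Then post a maximizer of $p\widehat H(p)$ in all remaining rounds. In those rounds, $(p_t-r_t)^+\le(n+1)/t$. The rounding bounds in Step 1 of Section A.6 also hold with $\eta=x=0$. Together with Theorem 3, they give

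$$
\mathrm{Reg}_T\le C\Big(n\ell+T\sqrt{\ell/m}+TK^{-\beta}\Big)\le CT^{(2\beta+1)/(3\beta+1)}\ell .
$$

**Lower bound.** Let $g$ be smooth and nondecreasing, with $g(p)\ge\max\{p,1/2\}$ and $g(p)=p$ for $p\ge0.6$. A symmetric mollification of $\max\{p,1/2\}$ has these properties. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,0.7]$ and equal to $1$ on $[0.8,1]$. Define

$$
H_0(p)=\frac1{3g(p)}+\chi(p)\big(h-\kappa(1-p)\big).
$$

The first term has derivative at most $-1/3$ on $[0.6,1]$. Thus $H_0$ is nonincreasing for a small absolute constant $\kappa>0$ and all $0<h\le\kappa/5$. Its revenue $pH_0(p)$ is at most $1/3$ for $p\le0.8$, and its maximum $1/3+h$ is attained at $p=1$.

Divide $I=[0.6,0.7]$ into $M=\lceil T^{1/(3\beta+1)}\rceil$ cells of width $w$, and set $h=c_2w^\beta$. Let $H_i$ be $H_0$ plus a bump of height $4h$ on cell $i$. For small $c_2$, all these curves belong to $\mathcal H_\beta$. Write $\mathbb P_i$ for the law under $H_i$.

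Let $B=\lceil hT\rceil$. Let $E$ be the event that fewer than $B$ of the first $\lfloor T/2\rfloor$ prices lie in $I$.

Under $H_i$ with $i\ge1$, we have $f^*\ge1/3+2.4h$. Every price outside $I$ has shortfall at least $h$. On $E$, the total shortfall is therefore at least $hT/4$ for large $T$.

Under $H_0$, a price $p\le0.8$ has shortfall at least $h$. A price $p>0.8$ has shortfall at least

$$
0.8\big[\kappa(1-p)+\eta_-(p-r_t)^+\big]\ge0.8\min\{\kappa,\eta_-\}(1-r_t).
$$

On $E^c$, we have $1-r_t\ge0.3B/T\ge0.3h$ for all $t>T/2$. The total shortfall on $E^c$ is therefore at least $chT$.

The event $E$ is determined by the history stopped at the $B$-th visit to $I$ or at round $\lfloor T/2\rfloor$, whichever comes first. Under $\mathbb P_0$, some cell $i$ has at most $B/M$ expected visits in this history. For this cell and large $T$,

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le14(4h)^2B/M\le448c_2^3 .
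$$

For small $c_2$, Pinsker's inequality gives $\mathbb P_0(E^c)+\mathbb P_i(E)\ge1/2$. One of $H_0$ and $H_i$ thus has regret at least $chT-C\ell$. Since $hT\asymp T^{(2\beta+1)/(3\beta+1)}$, the proof is complete. ∎

## Appendix B: Auxiliary Lemmas

Part (b) of the first lemma rests on the markdown property of Agrawal and Tang (2024). We include a proof for completeness.

**Lemma 1.** *Let $\eta=\eta_+>0$. Take any price sequence, with path $p$ and nonincreasing rearrangement $p^\downarrow$.*

*(a) $|\mathrm{Rev}-TJ(p)|\le\frac12(1+\ell)+\frac14\sum_t(p_t-r_t)^+$.*

*(b) $\mathrm{Rev}\le TJ(p^\downarrow)+1+\ell$.*

*(c) If $0\le\lambda(s)-\lambda(\tau)\le\log(\tau/s)$ for all $s\le\tau$, then*

$$
T\int\Delta(\lambda,p)\le\sum_t\Delta(\lambda(t/T),p_t)+1+\ell .
$$

*Proof.* (a) We have

$$
pD(p,r)=F(p)+\eta pr+(\eta_+-\eta_-)\,p\,(p-r)^+ .
$$

If $\lceil\tau T\rceil=t\ge2$, both $r(\tau)$ and $r_t$ are within $1/t$ of the average of $p_1,\dots,p_{t-1}$. Thus $|r(\tau)-r_t|\le2/t$, which also holds for $t=1$. Summing over $t$ proves the claim.

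(b) Revenue is nonincreasing in $\eta_-$, and $J$ does not depend on it. We may therefore assume $\eta_-\le\eta_+$.

Suppose $p_t=a<b=p_{t+1}$, and write $r=r_t$ and $\gamma=1/(t+1)$. Swapping the two prices leaves all references after round $t+1$ unchanged. It changes the revenue by $aA-bB$, where

$$
A=\psi\big(r-a+\gamma(b-r)\big)-\psi(r-a),\qquad B=\psi\big(r-b+\gamma(a-r)\big)-\psi(r-b).
$$

There are three cases.

- If $a\le r\le b$, then $A\ge0\ge B$.
- If $r>b$, then $B\le-\eta_+\gamma(r-b)=A\le0$.
- If $r<a$, then $A\ge\eta_-\gamma(b-r)$ and $B=\eta_-\gamma(a-r)$, so $aA-bB\ge\eta_-\gamma r(b-a)$.

In each case $aA-bB\ge0$, so sorting cannot decrease revenue. The sorted sequence satisfies $(p_t-r_t)^+\le1/t$, and (a) gives the claim.

(c) The gap $\Delta(x,p)$ is $1$-Lipschitz in $x$. The difference between the integral and the sum is therefore at most

$$
\sum_{t=1}^T\int_{t-1}^t\log(t/s)\,ds\le1+\ell .\qquad∎
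$$

**Lemma 2.** *Let $v_t\in[-1,1]^k$ be determined before the noise $e_t$ is drawn, and let $A_t=I+\sum_{s<t}v_sv_s^\top$. With probability at least $1-1/T$,*

$$
\Big\|\sum_{s<t}v_se_s\Big\|_{A_t^{-1}}^2\le(k+2)\ell\qquad\text{for all }t\le T.
$$

*Moreover, $\sum_{t\le T}\|v_t\|_{A_t^{-1}}^2\le k(k+1)\log(T+1)$.*

*Proof.* For conditionally $1$-subgaussian noise, Theorem 1 of Abbasi-Yadkori et al. (2011) bounds the displayed squared norm by $\log\det A_t+2\log(1/\delta)$, simultaneously for all $t$, with probability at least $1-\delta$. Take $\delta=1/T$ and use $\det A_t\le(\operatorname{tr}A_t/k)^k\le t^k$.

For the second claim, put $u_t=\|v_t\|_{A_t^{-1}}^2\le k$. Then $u_t\le(k+1)\log(1+u_t)$, and $\sum_t\log(1+u_t)=\log\det A_{T+1}\le k\log(T+1)$. ∎
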